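\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Minimax rates for the drift and the jump intensity of a subordinator
from independent copies of its exponential functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\xi$ be a subordinator with drift $c\ge0$ and a L\'evy measure of finite mass $a$,
which has a known smoothness $r>0$ at the origin. We estimate $c$ and $a$ from $n$
observations of $A_\infty=\int_0^\infty e^{-\xi_t}dt$. For bounded parameters and
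exponentially mixing data, we obtain the rates $\log^{-2(r+2)}n$ and $\log^{-2(r+1)}n$,
the squares of those of Belomestny and Panov, with no condition on the Mellin transform.
For independent data, we find the local minimax rates in probability, uniformly in
$a/c$ and including $c=0$. One procedure attains them without knowing $a/c$.
\end{abstract}

\tableofcontents

\section{Introduction}

The exponential functional of a L\'evy process $\xi$ is the random variable
\[
A_\infty=\int_0^\infty e^{-\xi_t}\,dt .
\]
When it is finite, its law is invariant for the generalized Ornstein--Uhlenbeck process
\begin{equation}\label{GOU}
V_t=e^{-\xi_t}\Bigl(V_0+\int_0^t e^{\xi_{u-}}du\Bigr).
\end{equation}
Its properties, and its uses in finance, fragmentation theory and the analysis of data
transmission, are surveyed by Bertoin and Yor \cite{BY} and by Minchev and Savov \cite{MS}.

Here $\xi$ is a subordinator with drift $c$ and a L\'evy measure $\nu$ of finite mass $a$,
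and the task is to recover $c$ and $a$ from $n$ observations distributed as $A_\infty$.
The problem was posed by Belomestny and Panov \cite{BP13}. They estimate the Laplace
exponent $\psi$ of $\xi$ on a vertical line of the complex plane through the identity
\begin{equation}\label{rec}
z\,\E[A_\infty^{z-1}]=\psi(z)\,\E[A_\infty^{z}],
\end{equation}
which for real $z$ is due to Carmona, Petit and Yor \cite{CPY}. Their Theorem~5.3 gives
the rates $\log^{-(r+2)}n$ for $c$ and $\log^{-(r+1)}n$ for $a$. It requires that the
Mellin transform of $A_\infty$ decay exponentially and that an exponential tilt of $\nu$
have a bounded $r$-th derivative on $\R$.

The journal version \cite[Theorem~4.4]{BP15}, which is the best result known to us, has
the same logarithmic rates. It also treats Mellin transforms that decay like $|v|^{-\beta}$;
for $c>0$ this exponent is $\beta=a/c$, see \cite[Example~4.3]{BP15} and \cite{PS}.
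In that case the root mean squared errors are bounded by
\[
n^{-(r+2)/(2r+3+2\beta)}\sqrt{\log n}\qquad\text{and}\qquad
n^{-(r+1)/(2r+3+2\beta)}\sqrt{\log n}.
\]
The lower bounds of \cite{BP15} concern only the L\'evy density.

We show that none of these four rates is the optimal rate in probability. For independent
observations and a fixed $\beta=a/c$, the minimax rates under assumptions (C1) and (C2)
below are as follows.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
 & \text{drift } c & \text{intensity } a\\ \hline
c=0 & \log^{-2(r+2)}n & \log^{-2(r+1)}n\\
2<\beta<\infty & n^{-(r+2)/(2r+2+\beta)} & n^{-(r+1)/(2r+2+\beta)}\\
\beta=2 & (n\log n)^{-1/2} & n^{-(r+1)/(2r+4)}\\
\beta<2 & n^{-1/\beta} & n^{-(r+1)/(2r+2+\beta)}
\end{array}
\]
The upper and lower bounds are uniform in $\beta$, so they also describe the transitions
at $c=0$ and at $\beta=2$. For exponentially mixing data, the upper bounds hold with
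$n/\log n$ in place of $n$. Nothing is assumed about the Mellin transform, and smoothness
of $\nu$ is needed only at the origin and only from the right. The first row also corrects
\cite[Theorem~5.4]{BP13}, where $\log^{-(r+2)}n$ is asserted to be optimal; see
Remark~\ref{correction}.

The gain has two sources. First, $\psi(1),\dots,\psi(m)$ determine the integrals against
$\nu$ of polynomials of degree $m$ in $e^{-x}$, and $c$ and $a$ are read off at the endpoint
$e^{-x}=1$. Near an endpoint, such polynomials resolve distances of order $m^{-2}$ rather
than $m^{-1}$. Second, for $c>0$ the variance of the empirical Laplace exponent grows only
like $z^{\beta}/n$ along the real axis.

Several of the tools come from other problems. Estimation of functionals by polynomial
approximation is developed in Cai and Low \cite{CL} and Wu and Yang \cite{WY}. Our
alternatives are built from Laguerre functions, in the spirit of the two-point
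constructions of Polyanskiy and Wu \cite{PW}. We compare their laws through a Poisson
equation, as in the generator form of Stein's method \cite{Barbour}. For $c>0$ the point
$1/c$ is the right endpoint of the law of $A_\infty$, and Girard, Guillou and Stupfler
\cite{GGS} estimate endpoints by ratios of high moments. For fixed $\beta$, the exponents
in the table and the change at $\beta=2$ are familiar from endpoint and tail index
estimation \cite{Hall,HW,IH,Wood}. Those results put their conditions on the observed
density. Here the conditions concern $\nu$, the alternatives must themselves be exponential
functionals, and $\beta$ may tend to infinity.

Section~\ref{sec2} lists the assumptions and Section~\ref{sec3} describes the estimators.
The theorems are stated and proved in Section~\ref{sec4}, and the auxiliary lemmas are
proved in the Appendix.

\section{Assumptions on the model}\label{sec2}

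\subsection{Subordinators}
Fix $R\ge1$. We assume that
\begin{description}
\item[(C1)] $\xi$ is a subordinator with drift $c\in[0,R]$, and $a:=\nu((0,\infty))\in[1/R,R]$.
\end{description}
Put $\beta=a/c\in[R^{-2},\infty]$. The Laplace exponent of $\xi$ is
\begin{equation}\label{psi}
\psi(z)=cz+a-\int_0^\infty e^{-zx}\nu(dx)=z\phi(z),\qquad
\phi(z):=c+\int_0^\infty e^{-zx}\nu((x,\infty))\,dx .
\end{equation}
We write $A=A_\infty$ and $M(z)=\E[A^z]$. Identity \eqref{rec} is needed only for positive
integers $z$, where it says that
\begin{equation}\label{mom}
M(z)=\frac{z!}{\psi(1)\cdots\psi(z)};
\end{equation}
see \cite{CPY,BY}. In particular, $A$ has a finite exponential moment. If $c>0$, then $A\le1/c$.

\subsection{Further assumptions on $\nu$ and on the sample}
Fix $r>0$ and $L>0$, and set
\[
s=r+1,\qquad q=\lceil r\rceil .
\]
\begin{description}
\item[(C2)] There is a polynomial $P$ of degree at most $q$, with $P(0)=0$, such that
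\[
|\nu((0,x])-P(x)|\le Lx^{s}\qquad\text{for all }x>0 .
\]
\item[(C3)] The observations $A_1,\dots,A_n$ come from a strictly stationary sequence with
the marginal law of $A$ and strong mixing coefficients $\alpha(j)\le\alpha_0e^{-\alpha_1j}$,
where $\alpha_0,\alpha_1>0$.
\end{description}
The mixing condition is the one used in \cite[Proposition~6.2]{BP13}. Unless stated
otherwise, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on
$r,R,L,\alpha_0,\alpha_1$, as does the meaning of ``$n$ large''.

\medskip\noindent\underline{\textbf{Example 1.}}
Let $r$ be an integer and $u\ge0$. Suppose, as in \cite{BP13}, that $e^{-ux}\nu(x)$ has a
bounded $r$-th derivative on $\R$. This function vanishes for $x<0$, so $\nu(x)=O(x^r)$ on
$[0,1]$. Hence (C2) holds with $P=0$.

\medskip\noindent\underline{\textbf{Example 2.}}
The density $\nu(x)=abe^{-bx}$, $x>0$, jumps at the origin and is not covered by Example~1.
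By Taylor's formula it satisfies (C2) for every $r$. For the values $c=1.8$ and $a=0.7$
used in the simulations of \cite{BP13}, our rate for the drift from independent data is
$n^{-18/7}$.

\section{Estimation of the drift and the intensity}\label{sec3}

\subsection{Estimation of the Laplace exponent}
We use the ratio estimator of \cite{BP13}, but evaluate it at positive integers:
\[
\hat\psi(z)=z\,\frac{M_n(z-1)}{M_n(z)},\qquad M_n(z)=\frac1n\sum_{k=1}^nA_k^z .
\]
Introduce the centered variables
\[
U_z=\frac{A^z}{M(z)}-1,\qquad I_z=\frac{zA^{z-1}-\psi(z)A^z}{M(z)}=\psi(z)(U_{z-1}-U_z),
\]
and denote sample means by a bar. Then
\begin{equation}\label{lin}
\hat\psi(z)-\psi(z)=\frac{\bar I_z}{1+\bar U_z}=\bar I_z-\frac{\bar I_z\bar U_z}{1+\bar U_z}.
\end{equation}

\subsection{Estimation of $a$ and $c$}
Let $m_0=2q+4$. For each integer $m\ge m_0$, Lemma~\ref{kernel} constructs two explicit
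functions $K^a$ and $K^c$ of the form $K(x)=\sum_{j=1}^mk_je^{-jx}$ with
\begin{equation}\label{K1}
K^a(0)=1,\quad (K^a)'(0)=0,\qquad K^c(0)=0,\quad (K^c)'(0)=-m^2 .
\end{equation}
Both of them satisfy
\begin{equation}\label{K2}
\int_0^\infty K'(x)x^i\,dx=0\ \ (1\le i\le q),\qquad
\int_0^\infty|K'(x)|x^s\,dx\lesssim m^{-2s},\qquad
\sum_{j=1}^m|k_j|\lesssim8^m .
\end{equation}
For an integer $D\ge1$, define
\[
\hat a(m,D)=\sum_{j=1}^mk^a_j\,\hat\psi(jD),\qquad
\hat c(m,D)=\frac1{m^2D}\sum_{j=1}^mk^c_j\,\hat\psi(jD).
\]
Let $a(m,D)$ and $c(m,D)$ be the same expressions with $\psi$ in place of $\hat\psi$.
By \eqref{psi} and Fubini's theorem,
\[
\sum_jk_j\psi(jD)=aK(0)-cDK'(0)+\int_0^\infty K'(x)\,\nu((0,x/D])\,dx .
\]
By \eqref{K2}, the polynomial in (C2) does not contribute to the integral. Therefore
\begin{equation}\label{bias}
|a(m,D)-a|\lesssim(m^2D)^{-s},\qquad|c(m,D)-c|\lesssim(m^2D)^{-s-1}.
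\end{equation}

\medskip\noindent\textbf{Algorithm 1: preliminary estimates.}
Take $m=\max\{m_0,\lfloor(\log n)/70\rfloor\}$, and return $\tilde a_n=\hat a(m,1)$ and
$\tilde c_n=\hat c(m,1)$.

\medskip\noindent\textbf{Algorithm 2: adaptation to $\beta$.}
Put $N=n$ for independent data and $N=n/\log n$ otherwise. Let $\ell=\log N$.
\begin{enumerate}
\item Set $B=\ell/\max\{1,\lfloor\ell\tilde c_n/\tilde a_n\rfloor-1\}$, or $B=\ell$ if
$\tilde a_n\le0$. Set $H=N^{1/(2s+B)}$.
\item If $H\le2000$, return $\hat a_n=\tilde a_n$ and $\hat c_n=\tilde c_n$, and stop.
\item Take $m=m_0+\lceil B\rceil$ and $D=\lceil H/2000\rceil$, and return
$\hat a_n=\hat a(m,D)$. If $B>3$, return $\hat c_n=\hat c(m,D)$.
\item If $B\le3$, return the average $\hat c_n=J^{-1}\sum_{j=1}^J\hat c(m_0,D_j)$, where
\[
J=\Bigl\lceil\frac1{20}\min\Bigl\{\ell,\frac1{|B-2|}\Bigr\}\Bigr\rceil,\qquad
D_j=\begin{cases}2^{j+J}\lceil H\rceil,&B\ge2,\\ 2^j\lceil4^{-J}N^{1/B}\rceil,&B<2.\end{cases}
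\]
\end{enumerate}
The algorithms use $r$, but not $R$ or $L$. Their numerical constants are chosen to keep
the proofs short and are not tuned for moderate samples.

\section{Theoretical study}\label{sec4}

We shall use Davydov's inequality \cite{Dav}. If $Z_1$ and $Z_2$ depend on two blocks of
observations at distance $j$, and $1/p_1+1/p_2<1$, then
\begin{equation}\label{dav}
|\operatorname{Cov}(Z_1,Z_2)|\le C\alpha(j)^{1-1/p_1-1/p_2}\|Z_1\|_{p_1}\|Z_2\|_{p_2}.
\end{equation}

\begin{thm}\label{T1}
Assume (C1)--(C3). There is $\zeta>0$, depending only on the constants in these
assumptions, such that for $n$ large
\[
\PP\Bigl\{|\tilde c_n-c|\le\frac{\zeta}{\log^{2(r+2)}n}\ \text{ and }\
|\tilde a_n-a|\le\frac{\zeta}{\log^{2(r+1)}n}\Bigr\}\ge1-n^{-3/2}.
\]
\end{thm}

\begin{proof}
\textbf{1.} Since $\psi$ increases, \eqref{mom} gives
$M(8z)/M(z)^8\le(8z)!/(z!)^8\le8^{8z}$. Hence $\|U_z\|_8\le2\cdot8^z$.

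Consider the product of the copies of $U_z$ at times $i_1\le i_2\le i_3\le i_4$, and let
$j$ be the largest gap between consecutive times. By \eqref{dav}, the expectation of this
product is at most
\[
C\|U_z\|_8^4\bigl(\alpha(j)^{1/2}+\alpha(i_2-i_1)^{1/2}\alpha(i_4-i_3)^{1/2}\bigr)
\]
in absolute value. Summing over the times gives $\E\bar U_z^4\lesssim n^{-2}8^{4z}$.

\step{2.} For $n$ large, $8^m\le n^{1/32}$. By Markov's inequality, the event
$\max_{z\le m}|\bar U_z|\le n^{-1/16}$ fails with probability at most $Cn^{-13/8}$.
On this event, \eqref{lin} gives $|\hat\psi(z)-\psi(z)|\lesssim mn^{-1/16}$ for $z\le m$.
By \eqref{K2}, both estimates are then within $Cmn^{-1/32}$ of $a(m,1)$ and $c(m,1)$,
respectively. Since $m\asymp\log n$, the claim follows from \eqref{bias}.
\end{proof}

\begin{rem}\label{correction}
By Example~1 and Theorem~\ref{T1}, the lower bound $\log^{-(r+2)}n$ of
\cite[Theorem~5.4]{BP13} cannot hold on a class with bounded parameters and a fixed
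smoothness constant. Note also that exponential decay of the Mellin transform forces $c=0$.
Indeed, it makes the density of $\log A$ analytic on $\R$, which is impossible if $A\le1/c$.
\end{rem}

To state the sharp rates, put
\[
\beta_n=\min\{\beta,\log n\},\qquad \iota_n(\beta)=1+\min\Bigl\{\log n,\frac1{|\beta-2|}\Bigr\},
\]
and
\begin{equation}\label{rates}
h_n(\beta)=\frac{n^{-1/(2s+\beta_n)}}{(1+\beta_n)^2},\qquad
\Delta_n(\beta)=\frac1{\sqrt{\iota_n(\beta)}}\times
\begin{cases}h_n(\beta)^{s+1},&\beta\ge2,\\ n^{-1/\beta},&\beta<2 .\end{cases}
\end{equation}
For fixed $\beta$, the quantities $\Delta_n$ and $h_n^s$ have the orders shown in the table
of the Introduction. Since $e^{-x}\le2/x^2$, we have $h_n(\beta)\lesssim\log^{-2}n$
uniformly in $\beta$.

\begin{thm}\label{T2}
Assume (C1)--(C3). Let $N=n$ if the data are independent and $N=n/\log n$ otherwise.
For every $\eps>0$ there are $\zeta$ and $n_0$, depending only on $\eps$ and the constants
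in the assumptions, such that for $n\ge n_0$
\[
\PP\bigl\{|\hat c_n-c|\le\zeta\,\Delta_N(\beta)\ \text{ and }\
|\hat a_n-a|\le\zeta\,h_N(\beta)^{s}\bigr\}\ge1-\eps .
\]
\end{thm}

\begin{proof}
\textbf{1. Reduction to a deterministic $B$.}
On the event of Theorem~\ref{T1}, $|\tilde c_n/\tilde a_n-1/\beta|\le1/\ell$ for $n$ large.
The positive integer $\ell/B$ then lies in $(\ell/\beta_N-3,\ell/\beta_N]$. So $B$ takes one
of at most three deterministic values, each of which satisfies
\[
\beta_N\le B\le\min\{4\beta_N,\ell\},\qquad 0\le\frac1{\beta_N}-\frac1B\le\frac3\ell .
\]
These inequalities give $h_N(B)\asymp h_N(\beta)$. They also give
$\Delta_N(B)\asymp\Delta_N(\beta)$. This is clear for $\beta>3$. For $\beta\le3$ we have
$|B-\beta|\lesssim1/\ell$, and both branches in \eqref{rates} are of order $N^{-1/2}$ within
distance $C/\ell$ of~$2$. By a union bound, it suffices to treat one deterministic $B$.
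Write $h=h_N(B)$.

If $H\le2000$, then $h\gtrsim\ell^{-2}$, and $B>3$ for $n$ large. Theorem~\ref{T1} then
gives the claim. From now on $H>2000$. This forces $B<\ell$, so $\beta=\beta_N\le B$.
By Lemma~\ref{cov},
\begin{equation}\label{var}
\E U_z^2+|\E I_zI_{z'}|\lesssim e^B(1+z/B)^B,\qquad1\le z\le z'.
\end{equation}

\step{2. Variances of sample means.}
Let $f$ be a centered function of $A$. For independent data, $\E\bar f^2=\|f\|_2^2/N$.
In the mixing case, bound the covariances by $\|f\|_2^2$ up to a lag equal to a large
multiple of $\log n$, and by \eqref{dav} beyond it. For any fixed $\kappa$ this gives
\[
\E\bar f^2\le C_\kappa\bigl(\|f\|_2^2/N+n^{-\kappa}\|f\|_4^2\bigr).
\]
For all $z$ used below, $z\le n^C$ and the right side of \eqref{var} is at most $CN$.
In the notation of Lemma~\ref{cov}, $\|1+U_z\|_4^4=v(z,z)v(z,2z)v(z,3z)$. So all the $L^4$
norms that occur are at most $n^C$, while all the bounds claimed below exceed $n^{-C}$.
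With $\kappa$ large enough, the second term is negligible, and we omit it.

\step{3. The estimates $\hat a(m,D)$ and $\hat c(m,D)$.}
For $z\le mD$, the right side of \eqref{var} is at most $e^BD^B(1+m/B)^B\le e^{2m}D^B$.
We have $D\le H/1000$, $64e^2<500$ and $H^B/N=H^{-2s}$. Hence
\[
64^me^{2m}D^B/N\lesssim2^{-B}H^{-2s}\lesssim h^{2s}.
\]
By Chebyshev's inequality, the event $\Omega=\{\max_{j\le m}|\bar U_{jD}|\le1/2\}$ fails with
probability at most $Ch^{2s}$, which tends to zero. By \eqref{lin} and \eqref{K2},
\[
\E\Bigl[\mathbf 1_\Omega\sum_j|k_j|\,|\hat\psi(jD)-\psi(jD)|\Bigr]\lesssim h^s .
\]
Also $m^2D\gtrsim1/h$. Together with \eqref{bias} and Markov's inequality, this proves the
claim for $\hat a_n$, and for $\hat c_n$ when $B>3$.

\step{4. The averaged estimate.}
Let $B\le3$. Put $\delta=H^{-s-1}$ if $B\ge2$, and $\delta=N^{-1/B}$ if $B<2$.
Then $\Delta_N(B)\asymp\delta/\sqrt J$. We claim that for $1\le j\le J$
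\begin{equation}\label{scales}
D_j^{B-2}/N\lesssim\delta^2,\qquad D_j^{-s-1}\lesssim2^{-J}\delta,\qquad D_j^B/N\lesssim2^{-J}.
\end{equation}
Note that $J|B-2|\le3$ and $J\le1+\ell/20$.

If $B\ge2$, then $2^JH\le D_j\le2\cdot4^JH$. This gives the first two bounds, and
\[
D_j^B/N\lesssim64^JH^{-2s}\le64^JN^{-2/5}\lesssim2^{-J}N^{-1/10}.
\]
If $B<2$, then $32^J\le N^{1/2}\le1/\delta$ for $n$ large, so
$4^{-J}/\delta\le D_j\le2^{1-J}/\delta$. The first bound follows, and the second follows from
$D_j^{-s-1}\le D_j^{-2}\le16^J\delta^2$. Finally $D_j^B/N\le4\cdot2^{-JB}$, which gives the
third bound because $J=1$ when $B<1$.

By \eqref{bias} and \eqref{scales}, the deterministic error of $\hat c_n$ is at most
$C2^{-J}\delta$. Split the stochastic error according to the last expression in \eqref{lin}.
By \eqref{var}, the linear part has variance at most
\[
\frac{C}{NJ^2}\sum_{j\le j'}\frac{D_j^B}{D_jD_{j'}}
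=\frac{C}{J^2}\sum_{j\le j'}2^{j-j'}\frac{D_j^{B-2}}N\lesssim\frac{\delta^2}J .
\]
Let $\Omega'$ be the event that $|\bar U_{iD_j}|\le1/2$ for all $i\le m_0$ and $j\le J$.
By the Cauchy--Schwarz inequality and \eqref{scales}, the remaining part, restricted to
$\Omega'$, has $L^1$ norm at most $C\max_jD_j^{B-1}/N\lesssim2^{-J/2}\delta$. Thus
\[
\E\bigl[\mathbf 1_{\Omega'}|\hat c_n-c|\bigr]\lesssim\delta/\sqrt J .
\]
The event $\Omega'$ fails with probability at most $CJ2^{-J}$, and at most $CN^{-1/10}$ if
$B\ge2$. This proves the claim unless $B<2$ and $J\le J_0$, where $J_0$ depends on $\eps$.

\step{5. The case $B<2$, $J\le J_0$.}
The ratio $\hat\phi(z)=M_n(z-1)/M_n(z)$ is non-increasing by the Cauchy--Schwarz inequality,
and $\hat\phi(z)\ge c$ because $A_k\le1/c$. By \eqref{K1},
\[
\hat c(m_0,D_j)-c=m_0^{-2}\sum_i i\,k_i^c\,\bigl(\hat\phi(iD_j)-c\bigr).
\]
So $|\hat c_n-c|\lesssim\hat\phi(z_0)-c$ for $z_0=\lfloor\eps'4^{-J_0}N^{1/B}\rfloor$, with
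any fixed $\eps'\in(0,1]$. By \eqref{var}, with probability at least $1-C(\eps')^{B}$ we have
$|\bar U_{z_0}|\le1/2$ and $|\bar I_{z_0}|\le1$. In that case $\hat\phi(z_0)-c\le(a+2)/z_0$.
Since $B\ge R^{-2}$, a small enough $\eps'$ completes the proof.
\end{proof}

The next theorem shows that these rates cannot be improved at any value of $(c,a)$, even on
a shrinking neighborhood. Let $\mathcal U_n(c,a)$ be the set of subordinators whose drift
$c'$, intensity $a'$ and L\'evy density $\nu$ satisfy
\[
|c'-c|\le\Delta_n(\beta),\qquad|a'-a|\le h_n(\beta)^s,\qquad \nu(x)\le Lx^r\quad(x>0),
\]
where $\beta=a/c$. These models satisfy (C2) with $P=0$. For $n$ large, they satisfy (C1)
with $2R$ in place of $R$.

\begin{thm}\label{T3}
Let the observations be independent. There are $\zeta>0$ and $n_0$, depending only on
$r,R,L$, such that for all $n\ge n_0$, $c\in[0,R]$ and $a\in[1/R,R]$,
\[
\inf_{c_n^*}\sup_{\mathcal U_n(c,a)}\PP\{|c_n^*-c'|\ge\zeta\Delta_n(\beta)\}\ge\frac14,\qquad
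\inf_{a_n^*}\sup_{\mathcal U_n(c,a)}\PP\{|a_n^*-a'|\ge\zeta h_n(\beta)^s\}\ge\frac14 .
\]
The infima run over all estimators. The second bound holds even if the drift is known.
\end{thm}

\begin{proof}
\textbf{1. Reduction and notation.}
For two laws with densities $p$ and $p_1$, let $d_H^2=\int(\sqrt p-\sqrt{p_1})^2$; recall
that $d_H^2\le\chi^2$. If $nd_H^2\le1/4$, the $n$-fold products are at total variation
distance at most $1/2$. Then, under one of the two laws, any estimator misses the parameter
by at least half of the separation with probability at least $1/4$ \cite[Chapter~2]{Tsy}.
We construct such pairs.

Fix $b\in(0,1/2]$ with $2Rb^s/\Gamma(s)\le L$, and let $g(x)=b^sx^re^{-bx}/\Gamma(s)$.
Call a model \emph{regular} if
\[
0\le c\le2R,\qquad g/(2R)\le\nu\le2Rg .
\]
A regular model has $\nu(x)\le Lx^r$. Our base model has the L\'evy density $\nu=ag$.

For a regular model, let $F$ and $p$ be the distribution function and the density of
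$-\log A$. Let $T$ be the time of the first jump, and put
\[
A_*=\int_0^Te^{-ct}dt,\qquad\theta(x)=-\frac{\log(1-cx)}c,\qquad y=y(t)=e^t-c .
\]
Formulas are understood as limits when $c=0$. We have $\theta(A_*)=T$. So
$X_*=-\log A_*$ takes values in $(\log c,\infty)$, where its distribution function and
density are
\[
F_*(t)=e^{-a\theta(e^{-t})}=(1-ce^{-t})^\beta,\qquad p_*(t)=aF_*(t)/y(t).
\]
Let $Y=1/y(X_*)$. Then
\begin{equation}\label{Y}
\PP\{Y>v\}=(1+av/\beta)^{-\beta},\qquad\E e^{bX_*}\lesssim1,
\end{equation}
the second because $A_*\gtrsim\min\{1,T\}$ and $b<1$. Finally, define the weight
\[
\omega(t)=\frac{1+e^{bt}}{y(t)F_*(t)},
\]
which decreases on $(\log c,\infty)$.

\step{2. The perturbation.}
Let $m=\lceil\beta_n\rceil$, $H=n^{1/(2s+\beta_n)}$ and $\rho=\kappa mH$, where the constant
$\kappa\ge4$ is chosen in Step~4. The constants up to that choice do not depend on $\kappa$.
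Put $S=m\rho\asymp\kappa/h_n(\beta)$.

Consider the signed measure $\tau=\delta_0-\rho e^{-\rho x}dx$ on $[0,\infty)$, whose Laplace
transform is $z/(z+\rho)$. If $\mathsf L_j$ is the Laguerre polynomial, then
$\rho e^{-\rho x}\mathsf L_j(\rho x)$ has Laplace transform $\rho z^j/(z+\rho)^{j+1}$. Hence
\[
\tau^{*m}=\delta_0-\lambda_m(x)dx,\qquad\lambda_m(x)=\rho e^{-\rho x}\sum_{j<m}\mathsf L_j(\rho x).
\]
Let $\Lambda=\lambda_m^{*(q+2)}$ and $w_j=(-1)^{j+1}\binom{q+2}j$. Then $\int\Lambda=1$, and
\begin{equation}\label{Lam}
\Lambda=\sum_{j=1}^{q+2}w_j\lambda_{jm},\qquad\delta_0-\Lambda=\sum_{j=1}^{q+2}w_j\tau^{*jm}.
\end{equation}
We have $|\mathsf L_j(x)|\le e^{x/2}$ for $x\ge0$, and $\mathsf L_j'=-\sum_{i<j}\mathsf L_i$;
see \cite{Sz}. Therefore
\begin{equation}\label{Lder}
|\Lambda^{(i)}(x)|\lesssim S^{i+1}e^{-\rho x/2},\qquad0\le i\le q+1 .
\end{equation}
As a convolution of $q+2$ bounded functions, $\Lambda$ is $O(x^{q+1})$ at zero. Use Taylor's
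formula for $Sx\le1$, and \eqref{Lder} directly for $Sx>1$. This gives
\begin{equation}\label{Lg}
|\Lambda|\lesssim S^sg,\qquad|\Lambda'|\lesssim S^{s+1}g .
\end{equation}

\step{3. Two pairs of models.}
For a small $\eps>0$, put $\eta_0=\eps S^{-s}$ and $\eta_1=\eps S^{-s-1}\iota_n(\beta)^{-1/2}$.
We compare the base model $(c,ag)$ with
\[
(c_1,\nu_1)=(c,\ ag-\eta_0\Lambda)\quad\text{(pair 0)},\qquad
(c_1,\nu_1)=(c-\eta_1,\ ag-\eta_1\Lambda')\quad\text{(pair 1)}.
\]
Pair 1 is used only when $\beta>2+1/\log n$. If $c<\eta_1$, we add $\eta_1$ to both drifts in
pair~1. Since $\eta_1\lesssim\log^{-4}n$, the ratio $a/c$ then exceeds $\log n$ both before
and after this shift, so $\beta_n$ is unchanged. Below, $c$, $F$, $p$ and the other objects of
Step~1 refer to the base model of the pair.

By \eqref{Lg}, all these models are regular for small $\eps$. In pair~0 the second intensity
is $a_1=a-\eta_0$. In pair~1 it is $a_1=a$, because $\Lambda(0)=0$. Let $Q$ be the Laplace
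transform of $\delta_0-\Lambda$. For pair $i$,
\[
\psi(z)-\psi_1(z)=\eta_i\,z^iQ(z).
\]
The functions $F$ and $p$ have Laplace transforms $M(z)/z$ and $M(z)$. So Lemma~\ref{stab}
applies, with
\[
G=\eta_0(\delta_0-\Lambda)*F\quad\text{for pair 0},\qquad
G=\eta_1(\delta_0-\Lambda)*p\quad\text{for pair 1}.
\]

\step{4. The $\chi^2$-distance.}
By \eqref{Lam} and Lemma~\ref{dens}(i), $G=\eta_i\,\tilde\mu*\tau^{*m}*f_i$. Here $f_0=F_*$,
$f_1=p_*$, and $\tilde\mu$ is a signed measure on $[0,\infty)$ of total variation at most $C^m$.
Since $\omega$ decreases, shifts to the right are contractions in $L^2(\omega)$. Moreover,
$f_i^2\omega\asymp(1+e^{bt})y^{-2i}p_*$. Lemmas~\ref{stab} and~\ref{point} now give
\[
\chi^2\le C^m\eta_i^2\,\E\Bigl[(1+e^{bX_*})\,Y^{2i}
\min\Bigl\{1,\Bigl(\frac{m+Y}\rho\Bigr)^{2m}\Bigr\}\Bigr].
\]
By \eqref{Y}, the event $\{Y\le m\}$ contributes at most $Cm^{2i}(2m/\rho)^{2m}$ to the
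expectation. On $\{Y>m\}$, the variable $e^{X_*}=c+1/Y$ is bounded, so this event contributes
at most
\[
C4^m\Bigl(\int_0^\rho(2m+2i)\frac{v^{2m+2i-1}}{\rho^{2m}}\PP\{Y>v\}\,dv
+2i\int_\rho^\infty v\,\PP\{Y>v\}\,dv\Bigr),
\]
where the last term is absent for $i=0$. By \eqref{Y},
\[
\PP\{Y>v\}\le(1+av/\beta_n)^{-\beta_n}\le C^m(m/v)^{\beta_n}.
\]
We have $\beta_n\le m$, and $1+1/(\beta_n-2)\lesssim\iota_n(\beta)$ for pair~1. So the
expectation is at most $C^m\rho^{2i}(m/\rho)^{\beta_n}\iota_n(\beta)^i$. Consequently,
\[
n\chi^2\le\eps^2C^m\,nH^{-2s}(\kappa H)^{-\beta_n}\le\eps^2C^{1+\beta_n}\kappa^{-\beta_n}.
\]
Choose $\kappa=\max\{4,C\}$, and then $\eps$ so small that $n\chi^2\le1/4$.
Now $\eta_0\asymp\eps h_n^s$, and $\eta_1\asymp\eps\Delta_n$ whenever pair~1 is used. So the
pairs lie in $\mathcal U_n(c,a)$ for small $\eps$. This proves the bound for $a$, and the
bound for $c$ when $\beta>2+1/\log n$.

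\step{5. The drift when $\beta\le2+1/\log n$.}
Here $c\ge1/(3R)$. Let $\eta=\eps\Delta_n(\beta)$, and compare $(c,ag)$ with
$(e^\eta c,e^\eta ag)$. Both models lie in $\mathcal U_n(c,a)$ for small $\eps$, because
$\Delta_n\lesssim h_n^s$. Their drifts differ by at least $c\eta$. The second model is a
linear time change of the first, so it shifts $-\log A$ by $\eta$. Splitting the Hellinger
integral at $\log c+2\eta$, as is usual for a location family with a singularity \cite{IH},
we get
\[
d_H^2\le2F(\log c+2\eta)+\frac{\eta^2}4\int_{\log c+\eta}^\infty\frac{p'(t)^2}{p(t)}\,dt .
\]
Put $\beta'=\min\{\beta,2\}$. By Lemma~\ref{dens}(i), the first term is at most $C\eta^{\beta'}$.
By Lemma~\ref{dens}(ii), $yp'=(a-e^t)p-\nu*p$. Since $\nu*p\le\|\nu\|_\infty F\lesssim yp_*$,
we have $|p'|\lesssim(1+1/y)p_*$, and hence
\[
p'^2/p\lesssim(1+e^{bt})(1+1/y)^2p_* .
\]
On the domain of integration, $y\ge c\eta$. So \eqref{Y} gives
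\[
d_H^2\lesssim\eta^{\beta'}+\eta^2\int_1^{1/(c\eta)}v^{1-\beta'}dv
\lesssim\eta^{\beta'}\Bigl(1+\min\Bigl\{\log\frac1\eta,\frac1{2-\beta'}\Bigr\}\Bigr)
\lesssim\eta^{\beta'}\iota_n\log\frac e\eps .
\]
In this range of $\beta$ we have $\Delta_n\lesssim n^{-1/\beta'}\iota_n^{-1/2}$ and
$\iota_n^{1-\beta'/2}\le e^{1/2}$. Thus $nd_H^2\lesssim\eps^{\beta'}\log(e/\eps)$.
Since $\beta'\ge R^{-2}$, a small $\eps$ makes $nd_H^2\le1/4$.
\end{proof}

\begin{rem}
For integer $r$, Theorem~\ref{T3} also holds in the smoothness class of Example~1.
By \eqref{Lder}, the functions $\eta_0\Lambda$ and $\eta_1\Lambda'$, extended by zero, have
weak derivatives up to order $r$ bounded by $C\eps$. The $r$-th derivative of $e^{-ux}g(x)$
is $O(b^s)$. So it suffices to decrease $b$ and then $\eps$.
\end{rem}

\begin{rem}
Theorem~\ref{T3} is about independent data, like the lower bound of \cite{BP15}, and this
restriction is essential. Suppose that \eqref{GOU}, with $V_0\ge0$, is observed exactly at
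the times $kt_1$, $0\le k\le n$, with $t_1$ known. Define $c_k$ by
\[
V_{kt_1}=e^{-c_kt_1}V_{(k-1)t_1}+\int_0^{t_1}e^{-c_ku}du .
\]
Then $c_k\ge c$, with equality exactly when $\xi$ has no jump in the $k$-th interval. So
$\min_kc_k=c$ with probability $1-(1-e^{-at_1})^n$. On that event, the number of minimizers
equals the number of intervals without jumps. The latter is binomial with parameters $n$ and
$e^{-at_1}$, and gives $a$ at the rate $n^{-1/2}$. This is the analogue of the estimator of
Brockwell, Davis and Yang \cite{BDY} for Ornstein--Uhlenbeck processes. Algorithms~1 and~2
need neither the order of the observations nor their times.
\end{rem}

\section{Appendix. Additional proofs}

\begin{lem}\label{kernel}
For every $m\ge m_0=2q+4$ there are functions $K^a$ and $K^c$ of the form
$\sum_{j=1}^mk_je^{-jx}$ that satisfy \eqref{K1} and \eqref{K2}.
\end{lem}

\begin{proof}
We use two classical facts about a polynomial of degree at most $m$ that is bounded by $1$
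on $[0,1]$; see \cite{BE}. By Markov's inequality, its $k$-th derivative is bounded by
$(2m^2)^k$ on $[0,1]$. So the polynomial is bounded by $e^4$ at complex points within $2/m^2$
of $[0,1]$. By Bernstein's growth inequality, it is bounded by $(3+\sqrt{10})^m\le7^m$ on the
unit circle, and hence so are its coefficients.

\step{1.} Let $d=\lfloor m/m_0\rfloor$, let $\mathsf T_d$ be the Chebyshev polynomial, and put
\[
\Phi(u)=\frac{1-\mathsf T_d(2u-1)}{2d^2(1-u)},\qquad w=m^2(1-u).
\]
Then $\Phi$ is a polynomial of degree $d-1$ with $\Phi(1)=1$. On $[0,1]$ we have
$0\le\Phi\le1$ and $0\le w\Phi\le4m_0^2$. For $i=0,1$, define
\[
G_i(v)=u\,w^{q+i}\,\Phi(u)^{m_0},\qquad u=e^{-v/m^2}.
\]
Each $G_i$ is a polynomial in $u$ of degree at most $m$, with no constant term, bounded by
$C$ on $[0,1]$.

\step{2.} If a complex $v$ is within distance $1$ of $[0,\infty)$, then $u$ is within $2/m^2$
of $[0,1]$. There $|\Phi|\lesssim(1+|w|)^{-1}$, and therefore
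\[
|G_i(v)|\lesssim|u|(1+|w|)^{-q-3}\lesssim(1+|v|)^{-q-3}.
\]
The last inequality is trivial for $\operatorname{Re}v<0$. Otherwise, with
$x=\operatorname{Re}v/m^2$, it follows from $|u|=e^{-x}$ and
$1+|w|\ge1+m^2(1-e^{-x})\ge(1+\operatorname{Re}v)/(1+x)$. By Cauchy's estimates, the
derivatives of $G_i$ up to order $q+1$ are also bounded by $C(1+v)^{-q-3}$ on $[0,\infty)$.

\step{3.} Near zero, $G_i(v)=v^{q+i}(1+O(v))$. So there is a combination $G=t_0G_0+t_1G_1$,
with $|t_0|+|t_1|\le C$, for which $(G^{(q)}(0),G^{(q+1)}(0))$ equals $(1,0)$, and another for
which it equals $(0,-1)$. The functions $K(x)=G^{(q)}(m^2x)$ satisfy \eqref{K1}.

For $1\le i\le q$, integration by parts gives
\[
\int_0^\infty G^{(q+1)}(v)v^i\,dv=(-1)^{i+1}i!\,G^{(q-i)}(0)=0 .
\]
Step~2 and $s\le q+1$ give the second property in \eqref{K2}. Differentiation in $v$
multiplies the coefficient of $u^j$ by $-j/m^2$, so $\sum_j|k_j|\lesssim m7^m\lesssim8^m$.
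\end{proof}

\begin{lem}\label{cov}
Assume (C1) with $c>0$. For integers $1\le z\le z'$,
\[
v(z,z'):=\frac{M(z+z')}{M(z)M(z')}\le e^\beta\Bigl(1+\frac z\beta\Bigr)^\beta,\qquad
0\le\E I_zI_{z'}\le a(2a+c)\,v(z,z').
\]
\end{lem}

\begin{proof}
By \eqref{psi}, $\psi(k)/(a+ck)$ increases in $k$. So \eqref{mom} gives
\[
v(z,z')=\prod_{k=1}^z\frac{k+z'}k\,\frac{\psi(k)}{\psi(k+z')}
\le\prod_{k=1}^z\frac{k+z'}k\,\frac{\beta+k}{\beta+k+z'}
\le\prod_{k=1}^z\Bigl(1+\frac\beta k\Bigr).
\]
The last product is at most $\exp\int_0^z\log(1+\beta/u)\,du=(1+\beta/z)^z(1+z/\beta)^\beta$,
which proves the first bound. With $w=z+z'$, identity \eqref{rec} gives
\[
\E I_zI_{z'}=zz'\,v(z,z')\Bigl[(\phi(z)-\phi(w))(\phi(z')-\phi(w))
+\phi(w)\bigl(\phi(w-1)-\phi(w)\bigr)\Bigr].
\]
By \eqref{psi}, $\phi(w)\le a+c$, and $0\le\phi(k)-\phi(w)\le a(1/k-1/w)$ for $k\le w$.
Since $zz'\le w(w-1)$, the second bound follows.
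\end{proof}

The remaining lemmas use the notation of Step~1 in the proof of Theorem~\ref{T3}.
The equation in part (ii) below is a form of the integral equation of \cite{CPY}. The product
behind part (i) is related to the product formulas for $M$ in \cite{PS}.

\begin{lem}\label{dens}
Every regular model has the following properties.
\begin{enumerate}
\item[(i)] There is a signed measure $\mu$ on $[0,\infty)$, of total variation at most $C$,
such that $p=\mu*p_*$ and $F=\mu*F_*$. In particular, $F\lesssim F_*$.
\item[(ii)] On $(\log c,\infty)$, we have $yp=aF-\nu*F$ and
$p_*/(1+e^{bt})\lesssim p\lesssim p_*$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Z$ be the size of the first jump.

\step{1.} Let $\pi$ be the law of $Z+cT$, and let $e_k=\int e^{-kt}\pi(dt)$. Then
$\psi(k)=(a+ck)(1-e_k)$. By regularity and $r>0$,
\[
1-e_k\ge1-\E e^{-Z}\gtrsim1,\qquad\sum_{k\ge1}e_k\le\E[1/Z]\lesssim1 .
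\]
So the convolution over $k\ge1$ of the measures $(\delta_0-e^{-kt}\pi(dt))/(1-e_k)$ converges
in total variation. Its limit $\mu$ has norm at most $\prod_k(1+e_k)/(1-e_k)\lesssim1$.
For an integer $z\ge0$,
\[
\int e^{-zt}\mu(dt)=\prod_{k\ge1}\frac{1-e_{k+z}}{1-e_k}=\prod_{k=1}^z\frac1{1-e_k}
=\frac{M(z)}{\E A_*^z},
\]
because $\E A_*^z=\prod_{k\le z}k/(a+ck)$. Hence the image of $\mu*p_*$ under $t\mapsto e^{-t}$
has the same moments as $A$. Its total variation measure and the law of $A$ both have an
exponential moment, so this image is the law of $A$. This proves (i).

\step{2.} Decomposing at the first jump gives $A=A_*+e^{-cT}W$, where $W=e^{-Z}A'$ and $A'$ is
a copy of $A$ independent of $(T,Z)$. Equivalently, $\theta(A)=T+\theta(W)$. With $x=e^{-t}$,
the density of $\theta(A)$ at $\theta(x)$ is therefore
\[
y(t)p(t)=a\,\E\bigl[e^{-a(\theta(x)-\theta(W))};\,W<x\bigr]=a\,\PP\{W<x<A\}=aF(t)-\nu*F(t).
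\]
By (i), this is at most $CF_*(t)$. It is at least $aF_*(t)\PP\{W<x\}$. Since
$\E A'=1/\psi(1)\lesssim1$, we have $\PP\{A'\le C\}\ge1/2$. Also
$\PP\{Z>u\}\gtrsim e^{-bu}$ for $u\ge0$. Hence $\PP\{W<x\}\gtrsim\min\{1,x^b\}$, which
proves (ii).
\end{proof}

\begin{lem}\label{stab}
Let $(c,\nu)$ and $(c_1,\nu_1)$ be regular models with $c_1\le c$ and $a_1\le a$, and let
$\PP$ and $\PP_1$ be the corresponding laws of $A$. Suppose that $G$ vanishes for
$t\le\log c$ and that
\[
(\psi(z)-\psi_1(z))M(z)=z\int_\R e^{-zt}G(t)\,dt,\qquad z=1,2,\dots,
\]
with absolutely convergent integrals. Then $\chi^2(\PP\,|\,\PP_1)\lesssim\int G^2\omega\,dt$.
\end{lem}

\begin{proof}
The index $1$ marks the objects of the second model, and $\|\cdot\|$ is the norm of
$L^2(\PP_1)$. For a polynomial $u$, put $\partial u=(1-c_1x)u'$. This is the derivative of $u$
with respect to the variable $\theta=\theta_1(x)\in(0,\infty)$.

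\step{1. A Poincar\'e inequality.}
By Lemma~\ref{dens}(ii), the density of $\theta_1(A)$ under $\PP_1$ lies between constant
multiples of $\min\{1,\theta^b\}e^{-a_1\theta}$ and $e^{-a_1\theta}$. View $u$ as a function of
$\theta$, and let $u^\circ$ be its value at $\theta=1$. The Cauchy--Schwarz inequality gives
\[
\sup_{\theta\le1}|u-u^\circ|^2\le\frac1{1-b}\int_0^1(\partial u)^2\theta^b\,d\theta .
\]
Integration by parts followed by the same inequality gives
\[
\int_1^\infty(u-u^\circ)^2e^{-a_1\theta}d\theta\le\frac4{a_1^2}\int_1^\infty(\partial u)^2e^{-a_1\theta}d\theta .
\]
Hence $\Var_1u\lesssim\|\partial u\|^2$.

\step{2. The Poisson equation.}
Define
\[
\mathcal Gu(x)=\partial u(x)+\int_0^\infty\bigl(u(xe^{-v})-u(x)\bigr)\nu_1(dv).
\]
Then $\mathcal Gx^z=zx^{z-1}-\psi_1(z)x^z$. By \eqref{rec}, $\E_1\mathcal Gu=0$ for all
polynomials $u$. Let $f$ be a polynomial with $\E_1f=0$. Since $\psi_1(z)>0$ for $z\ge1$,
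solving a triangular system gives a polynomial $u$ for which $\mathcal Gu-f$ is constant.
Taking expectations shows that $\mathcal Gu=f$. From $\E_1\mathcal G(u^2)=0$ and Step~1,
\[
\E_1\int\bigl(u(Ae^{-v})-u(A)\bigr)^2\nu_1(dv)=-2\,\E_1[uf]\lesssim\|\partial u\|\,\|f\| .
\]
So the integral term of $\mathcal Gu$ has norm at most $C(\|\partial u\|\|f\|)^{1/2}$. Thus
$\|\partial u\|\le\|f\|+C(\|\partial u\|\|f\|)^{1/2}$, which gives $\|\partial u\|\lesssim\|f\|$.

\step{3. Duality.}
Under $\PP$, the expectation of $\mathcal Gx^z$ is $(\psi(z)-\psi_1(z))M(z)$. By the
assumption on $G$ and linearity,
\[
\E f(A)=\int e^{-t}u'(e^{-t})G(t)\,dt=\int\frac{\partial u(e^{-t})}{y_1(t)}\,G(t)\,dt .
\]
Therefore $|\E f(A)|^2\le\|\partial u\|^2\int G^2/(y_1^2p_1)\,dt$. The inequalities $c_1\le c$
and $a_1\le a$ give $y_1\ge y$ and $F_{*,1}\ge F_*$. So $1/(y_1^2p_1)\lesssim\omega$ on
$(\log c,\infty)$, by Lemma~\ref{dens}(ii). We have shown that, for every polynomial $f$,
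\[
|\E f-\E_1f|^2\lesssim\Var_1f\int G^2\omega\,dt .
\]
Polynomials are dense in $L^2(\PP+\PP_1)$, because this measure has an exponential moment.
So the inequality holds for all bounded $f$. The supremum of $|\E f-\E_1f|^2$ over bounded $f$
with $\Var_1f\le1$ equals $\chi^2(\PP\,|\,\PP_1)$, and the lemma follows.
\end{proof}

\begin{lem}\label{point}
Consider a regular model. Let $m$ be an integer with $1\le m\le\beta+1$, let $\rho\ge4$, and
let $\tau=\delta_0-\rho e^{-\rho x}dx$ on $[0,\infty)$. Let $f=F_*$, or let $f=p_*$ and
$\beta\ge1$. Then, for $t>\log c$,
\[
|\tau^{*m}*f(t)|\le C^mf(t)\min\Bigl\{1,\Bigl(\frac{m+1/y(t)}\rho\Bigr)^m\Bigr\}.
\]
\end{lem}

\begin{proof}
We have $\int e^{\rho x/2}|\tau^{*m}|(dx)\le3^m$. Also $f(t-x)\le e^xf(t)$ for $x\ge0$,
since $p_*(t)=ae^{-t}(1-ce^{-t})^{\beta-1}$. This gives the bound $3^mf(t)$.

Let $d=\min\{1,my/(16R)\}$, and note that $cm\le a+c\le4R$. For complex $|w|\le d$ we have
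$|1-e^{-w}|\le2d$, and so $|c(1-e^{-w})/y|\le1/2$. Hence
\[
\frac{F_*(t+w)}{F_*(t)}=\Bigl(1+\frac cy(1-e^{-w})\Bigr)^\beta
\]
is analytic in this disc and bounded by $e^{2ad/y}\le e^{m/4}$. For $p_*$, the exponent is
$\beta-1\ge0$ and there is an extra factor $e^{-w}$. In both cases, the $j$-th Taylor
coefficient of $f$ at $t$ is at most $C^mf(t)d^{-j}$ in absolute value.

Let $\Pi$ be the Taylor polynomial of $f$ at $t$ of degree $m-1$. Then
\[
|f(t-x)-\Pi(t-x)|\le C^mf(t)\,(x/d)^me^x,\qquad x\ge0 .
\]
For $x\le d/2$, this follows by summing the tail of the Taylor series. For $x>d/2$, it
follows by bounding $f(t-x)$ and $\Pi(t-x)$ separately.

The Laplace transform of $\tau^{*m}$ has a zero of order $m$ at the origin, so
$\tau^{*m}*\Pi=0$. Since $x^me^x\le(4m/\rho)^me^{\rho x/2}$, we obtain
\[
|\tau^{*m}*f(t)|\le C^mf(t)\Bigl(\frac m{\rho d}\Bigr)^m .
\]
It remains to note that $m/d\le m+16R/y$.
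\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Barbour} A.~D. Barbour. Stein's method and Poisson process convergence.
\emph{J. Appl. Probab.} 25A (1988), 175--184.
\bibitem{BP13} D. Belomestny and V. Panov. Statistical inference for exponential functionals
of L\'evy processes. arXiv:1312.4731 (2013).
\bibitem{BP15} D. Belomestny and V. Panov. Statistical inference for generalized
Ornstein--Uhlenbeck processes. \emph{Electron. J. Stat.} 9 (2015), 1974--2006. arXiv:1503.03381.
\bibitem{BY} J. Bertoin and M. Yor. Exponential functionals of L\'evy processes.
\emph{Probab. Surv.} 2 (2005), 191--212.
\bibitem{BE} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}.
Springer, 1995.
\bibitem{BDY} P.~J. Brockwell, R.~A. Davis and Y. Yang. Estimation for nonnegative
L\'evy-driven Ornstein--Uhlenbeck processes. \emph{J. Appl. Probab.} 44 (2007), 977--989.
\bibitem{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and
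optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39 (2011), 1012--1041.
\bibitem{CPY} P. Carmona, F. Petit and M. Yor. On the distribution and asymptotic results for
exponential functionals of L\'evy processes. In \emph{Exponential Functionals and Principal
Values Related to Brownian Motion}, Bibl. Rev. Mat. Iberoamericana, 1997.
\bibitem{Dav} Yu.~A. Davydov. Convergence of distributions generated by stationary stochastic
processes. \emph{Theory Probab. Appl.} 13 (1968), 691--696.
\bibitem{GGS} S. Girard, A. Guillou and G. Stupfler. Estimating an endpoint with high-order
moments. \emph{TEST} 21 (2012), 697--729.
\bibitem{Hall} P. Hall. On estimating the endpoint of a distribution.
\emph{Ann. Statist.} 10 (1982), 556--568.
\bibitem{HW} P. Hall and A.~H. Welsh. Best attainable rates of convergence for estimates of
parameters of regular variation. \emph{Ann. Statist.} 12 (1984), 1079--1084.
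\bibitem{IH} I.~A. Ibragimov and R.~Z. Has'minskii. \emph{Statistical Estimation: Asymptotic
Theory}. Springer, 1981.
\bibitem{MS} M. Minchev and M. Savov. Recent developments in exponential functionals of
L\'evy processes. arXiv:2510.19114 (2025).
\bibitem{PS} P. Patie and M. Savov. Bernstein-gamma functions and exponential functionals of
L\'evy processes. \emph{Electron. J. Probab.} 23 (2018). arXiv:1604.05960.
\bibitem{PW} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation,
with applications to estimating the unseens. arXiv:1902.05616.
\bibitem{Sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. Amer. Math. Soc., 1975.
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Wood} M. Woodroofe. Maximum likelihood estimation of a translation parameter of a
truncated distribution. \emph{Ann. Math. Statist.} 43 (1972), 113--122.
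\bibitem{WY} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation
of the unseen. \emph{Ann. Statist.} 47 (2019), 857--883.
\end{thebibliography}

\end{document}
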